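\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\Var}{Var}
\title{Instrument Weighted Stratification for Causal Inference:\\ Efficiency Bounds beyond Double Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Covariate selection procedures for observational studies find the instrumental variables and discard them. We show that discarding them can cost a power of the sample size. Suppose that the instruments are independent of the other covariates, which act on treatment through an unknown index and an unknown smooth link. Given black-box fits of the index and of the outcome regressions, with errors $\epsilon$ and $\delta$, every estimator of the average treatment effect that ignores the instruments has worst-case error of order at least $\delta\epsilon$. We propose to stratify on the fitted index and to balance it with weights that are functions of the instruments. For a scalar index the error becomes $n^{-1/2}+\delta\epsilon^{k+1}$, for every order $k$ at which a rank condition holds. With rich enough instruments, any polynomial rate for the propensity score therefore permits $\sqrt n$ inference, without an outcome model. We also determine the exact minimax variance. It passes through an explicit sequence of efficiency bounds as the fits become slower, and only the first of these is the classical bound. Not knowing the link costs nothing.
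\end{abstract}

\section{Introduction}
\noindent Under unconfoundedness (Rosenbaum and Rubin, 1983)\cite{RR}, many sets of covariates identify the average treatment effect (ATE), and the analyst has to choose among them. The accepted advice has two parts:
\begin{itemize}
\item Confounders and outcome predictors should be kept, because they remove bias and reduce variance.
\item Instrumental variables, which affect the outcome only through treatment, should be removed, because adjusting for them increases variance.
\end{itemize}
This advice is supported by Hahn (2004)\cite{Hahn04}, Brookhart et al. (2006)\cite{Brook} and Rotnitzky and Smucler (2020)\cite{RS}. The outcome-adaptive lasso of Shortreed and Ertefaie (2017)\cite{SE} carries it out under an outcome model. The propensity score adapted covariate selection (PACS) of Zhou and Jia (2021)\cite{ZJ} dispenses with that model. It assumes instead that the instruments are independent of the retained covariates, and that the propensity score is parametric and $\sqrt n$-estimable. The goal behind this work is accurate estimation of the ATE with few modelling assumptions. We ask what the best use of instruments is when neither regression has a parametric model.

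In that situation bias is the main obstacle. Doubly robust estimators have a bias of the order of the product of the two fitting errors, which leads to the $n^{-1/4}$ rule of Chernozhukov et al. (2018)\cite{DML}. In the black-box framework of Balakrishnan et al. (2023)\cite{BKW}, Jin and Syrgkanis (2024)\cite{JS} proved that this product is minimax optimal for the ATE. Mackey et al. (2018)\cite{MSZ} and Jin et al. (2025)\cite{JMS} obtained higher-order robustness in partially linear models with non-Gaussian treatment noise, but the latter paper shows that double machine learning remains optimal for binary treatment. Gu (2026)\cite{Gu} improves on it by using the learner's hypothesis class, although the product of the approximation errors remains. Bonhomme et al. (2024, 2026)\cite{BJW,BJNW} construct orthogonal moments of any order in specified likelihood and moment models. Escanciano and Terschuur (2026)\cite{ET} characterize the smallest variance of second-order orthogonal moments.

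We show that the covariates which PACS discards can remove the product barrier for a binary treatment with heterogeneous effects. We keep the independence assumption of \cite{ZJ} and replace the parametric propensity score by an index model with an unknown link. Our method, instrument weighted stratification (IWS), has a bias of any prescribed order allowed by a rank condition (Theorem 1). It attains the exact minimax variance among all estimators (Theorem 2). An instrument with $K$ values changes the minimax rate from $n^{-1/2}+\delta\epsilon$ to $n^{-1/2}+\delta\epsilon^K$, and the gain is impossible without either the instruments or the index structure (Theorem 3).

Several ingredients have earlier sources. Stratification on the propensity score is due to Rosenbaum and Rubin \cite{RR}. Weighting by some variables in order to balance others is known as instrumental calibration in survey sampling (Kott, 2006)\cite{Kott}. Our balance equations are also a local version of the bridge equations of proximal inference (Miao et al., 2018; Cui et al., 2024)\cite{Miao,Cui}, with the fitted index as a proxy for the true one. We do not require an exact bridge function, and none exists in the logistic model. The limiting weights are a projection on likelihood derivatives, as in \cite{BJW}. In the logistic case they perform a polynomial extrapolation resembling that of Brinch et al. (2017)\cite{BMW}. The lower bounds use the random-function device of Robins and Ritov (1997)\cite{RobRit}.

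Section 2 gives the setting. Section 3 defines IWS and states the results. Section 4 works out examples, and Section 5 discusses limitations. The proofs are in the Appendix.

\section{Instruments and Variable Selection}
\subsection{Causal Inference}
\noindent We observe $n$ independent copies of $O=(Z,W,D,Y)$. Here $D\in\{0,1\}$ is the treatment, $Y^0,Y^1\in[0,1]$ are the potential outcomes, and $Y=Y^D$. The vector $W$ contains the confounders and outcome predictors. The vector $Z$ contains the instruments and any spurious covariates. Write $\mu_d(W)$ and $\sigma_d^2(W)$ for the conditional mean and variance of $Y^d$ given $W$. The ATE is $\tau=\E[\mu_1(W)-\mu_0(W)]$. Fix integers $k\ge0$ and $r\ge1$.

\begin{assumption}
$Z\perp(W,Y^0,Y^1)$ and $(Y^0,Y^1)\perp D\mid(Z,W)$.
\end{assumption}

\begin{assumption}
For a measurable function $g$ with values in $[0,1]^r$,
\[
\Pp(D=1\mid Z,W)=F(Z,g(W)).
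\]
The function $F$ is bounded away from $0$ and $1$. The partial derivatives of $\gamma\mapsto F(z,\gamma)$ up to order $k+1$ are continuous on $[0,1]^r$ and bounded uniformly in $z$.
\end{assumption}

\begin{remark}
Assumption 1 is the joint form of the independence and exclusion assumptions in \cite{ZJ}. With bounded covariates, their logistic model satisfies Assumption 2 with $r=1$. Here both $F$ and $g$ are unknown, the instruments may interact with the index, and no smoothness in $z$ or $w$ is required.
\end{remark}

\subsection{Variable Selection}
\noindent PACS regresses $Y$ on all covariates within each arm, using inverse propensity weights. The population coefficients equal those of the least-squares regression of $Y^d$ on $(Z,W)$, so the coefficients of $Z$ vanish. Under a linear association condition this separates $Z$ from $W$. We first treat the separation as known, and return to it in Section 3.5.

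We are given fits $\hat g$ and $\hat\mu_d$, with values in $[0,1]^r$ and $[0,1]$. They come from independent data and are regarded as fixed. All that is assumed about their accuracy is
\begin{equation}\label{pilot}
\|\hat g-g\|_\infty\le\epsilon,\qquad \|\hat\mu_d-\mu_d\|_4\le\delta\quad(d=0,1).
\end{equation}
The first norm is the supremum over coordinates and over the sample space of $W$. The choice $\delta=1$ allows arbitrary outcome fits. If $r=1$ and $\partial_\gamma F$ is bounded below by a positive constant, we can reparametrize so that $g$ is an affine function of $\Pp(D=1\mid W)$. Then $\hat g$ is simply the rescaled propensity score fitted on the selected covariates.

\section{Instrument Weighted Stratification}
\noindent Choose a bounded dictionary $\phi(Z)\in\mathbb R^L$ such that $\E[\phi\phi^\top]$ has eigenvalues bounded away from zero. For discrete $Z$, take the indicators of its values. Below, $c$ and $C$ are positive constants that may change from line to line. In Theorem 1 they depend only on $k,r,L$ and the bounds in the hypotheses.

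\subsection{Step 1: Stratify on the Fitted Index}
\noindent Let $\nu$ be the law of $\hat g(W)$. Let $\tilde\nu$ be a fixed probability measure such that
\begin{equation}\label{aux}
\tilde\nu(I)\le C\Big(\nu(I)+\frac{\log n}{n}\Big),\qquad
\nu(I)\le C\Big(\tilde\nu(I)+\frac{\log n}{n}\Big)
\end{equation}
for all dyadic cubes $I\subset[0,1]^r$ of side at least $1/(2n)$. By Bernstein's inequality and a union bound, the empirical law from an independent sample of size comparable to $n$ satisfies (\ref{aux}) with probability $1-O(n^{-2})$.

Start from $[0,1]^r$. Split a cube into its $2^r$ children whenever every child $I$, of side $b$, satisfies
\[
b\ge C_0\epsilon\qquad\text{and}\qquad n\tilde\nu(I)b^{2k+1}\ge1,
\]
where $C_0$ is a sufficiently large constant. The cubes left unsplit are the strata $I_\ell$. Unit $i$ belongs to stratum $\ell$, written $i\in\ell$, if $\hat g(W_i)\in I_\ell$.

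\subsection{Step 2: Balance the Index with the Instruments}
\noindent For each stratum $\ell$ and arm $d$, let $\hat\theta_{d\ell}$ minimize $\sum_{i\in\ell}\one\{D_i=d\}(\phi(Z_i)^\top\theta)^2$ subject to
\begin{equation}\label{balance}
\sum_{i\in\ell}\big(\one\{D_i=d\}\phi(Z_i)^\top\theta-1\big)P(\hat g(W_i))=0
\quad\text{for all polynomials $P$ of degree at most $k$.}
\end{equation}
Give unit $i\in\ell$ the weight $\hat w_i=\phi(Z_i)^\top\hat\theta_{D_i\ell}$, and define
\begin{equation}\label{est}
\hat\tau_k=\frac1n\sum_{i=1}^n\Big[\hat\mu_1(W_i)-\hat\mu_0(W_i)+(2D_i-1)\hat w_i\big(Y_i-\hat\mu_{D_i}(W_i)\big)\Big].
\end{equation}
We truncate $\hat\tau_k$ to $[-2,2]$, and set it to zero if one of the minimizations has no unique solution.

Equivalently, in each stratum and arm one regresses $Y-\hat\mu_d$ on a polynomial in $\hat g$ by two-stage least squares, with instruments $\phi(Z)$. The fitted polynomial is then averaged over the whole stratum. The link $F$ is never fitted.

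\subsection{Asymptotic Properties of IWS}
\noindent Put $F_1=F$ and $F_0=1-F$. With $j$ ranging over multi-indices, define
\[
f_d(z,\gamma)=\Big(\frac{\partial_\gamma^jF_d(z,\gamma)}{j!}\Big)_{|j|\le k},\qquad
A_d(\gamma)=\E[f_d(Z,\gamma)\phi^\top],\qquad
G_d(\gamma)=\E[F_d(Z,\gamma)\phi\phi^\top].
\]

\begin{condition}[Rank Condition of Order $k$]
The eigenvalues of $A_d(\gamma)A_d(\gamma)^\top$ are bounded away from zero, uniformly in $d$ and $\gamma$.
\end{condition}

\begin{condition}[Spread Condition]
Every proper dyadic subcube of $[0,1]^r$ of side at least $\epsilon$ has at least a fixed positive fraction of the $\nu$-probability of its parent.
\end{condition}

\begin{remark}
Condition 2 concerns the observed variable $\hat g(W)$. It holds if $\|\hat g-g\|_\infty\le\epsilon/4$ and the law of $g(W)$ is a doubling measure on $[0,1]^r$. Indeed, the event $\hat g\in I$ contains the event that $g$ lies in the middle half of $I$, while the parent event forces $g$ into the fourfold enlargement of $I$. Densities bounded above and below are doubling. For $r=1$, so are densities comparable to a beta density.
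\end{remark}

Let $e_0$ be the unit vector for $j=0$. The limiting weight $h_d(z,\gamma)=\phi(z)^\top\theta_d(\gamma)$ minimizes $\E[h^2F_d]$ over the span of $\phi$, subject to $\E[hf_d]=e_0$. The minimizer and the minimum are
\begin{equation}\label{theta}
\theta_d=G_d^{-1}A_d^\top(A_dG_d^{-1}A_d^\top)^{-1}e_0,\qquad
\kappa^\phi_{d,k}=e_0^\top(A_dG_d^{-1}A_d^\top)^{-1}e_0.
\end{equation}
The constraint says that $\E[h_d(Z,\gamma)F_d(Z,\gamma')]=1+O(|\gamma'-\gamma|^{k+1})$. Thus the weight is nearly correct for all index values near $\gamma$ at once. Define
\begin{align*}
\psi(O)&=\mu_1(W)-\mu_0(W)-\tau+(2D-1)h_D(Z,g(W))\big(Y-\mu_D(W)\big),\\
V_k^\phi&=\E[\psi^2]=\Var(\mu_1-\mu_0)+\sum_{d=0}^1\E\big[\sigma_d^2(W)\kappa^\phi_{d,k}(g(W))\big].
\end{align*}

\begin{theorem}
Suppose that Assumptions 1 and 2, Conditions 1 and 2, (\ref{pilot}) and (\ref{aux}) hold. Put $\beta=\epsilon+n^{-1/(2k+r+1)}$. For $\epsilon\le c$ and $n\ge C$,
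\[
\Big\|\hat\tau_k-\tau-\frac1n\sum_{i=1}^n\psi(O_i)\Big\|_2\le C\Big(\delta\beta^{k+1}+\sqrt{\beta/n}\Big).
\]
In particular:
\begin{itemize}
\item[1.] If $r=1$, then $\|\hat\tau_k-\tau\|_2\le C(n^{-1/2}+\delta\epsilon^{k+1})$.
\item[2.] At a fixed law, if $\epsilon,\delta\to0$ and $\delta\beta^{k+1}=o(n^{-1/2})$, then $\sqrt n(\hat\tau_k-\tau)\to_d\mathcal N(0,V_k^\phi)$. The sample variance of the summands in (\ref{est}) is consistent for $V_k^\phi$.
\end{itemize}
\end{theorem}
(Proof in Appendix)

\begin{remark}
For any $r$ and any polynomial rates $\epsilon$ and $\delta$, the rate requirement in part 2 holds for large enough $k$. For $r=1$ it suffices that $\epsilon=O(n^{-1/(2k+2)})$ and that $\delta\to0$ arbitrarily slowly.
\end{remark}

\subsection{Minimax Properties of IWS}
\noindent Let $B_d(\gamma)=\E[f_df_d^\top/F_d]$. Call $F$ \emph{nondegenerate of order $k$} if $B_d(\gamma)$ is nonsingular for all $d$ and $\gamma$. In that case put $\kappa_{d,k}=e_0^\top B_d^{-1}e_0$ and
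\begin{equation}\label{Vk}
V_k=\Var(\mu_1-\mu_0)+\sum_{d=0}^1\E\big[\sigma_d^2(W)\kappa_{d,k}(g(W))\big].
\end{equation}
The number $\kappa_{d,k}$ is the minimum of $\E[h^2F_d]$ over all $h$ with $\E[hf_d]=e_0$. Hence $V_0\le V_1\le\cdots$. Since $\kappa_{d,0}(g(W))=1/\Pp(D=d\mid W)$, the first term $V_0$ is the bound of Hahn (1998)\cite{Hahn98} for adjustment on $W$ alone.

To state optimality, fix $F$, the law of $Z$, a nonatomic reference law $H$ for $W$, and fits $\hat g$ and $\hat\mu_d\in[1/4,3/4]$. Suppose that Condition 2 holds at all scales under $H$. Let $\mathcal P_n(\epsilon,\delta)$ contain all laws with binary outcomes that satisfy Assumptions 1 and 2 with this $F$ and this law of $Z$, and for which
\[
\|g-\hat g\|_\infty\le\epsilon,\qquad\|\mu_d-\hat\mu_d\|_\infty\le\delta,\qquad\|dP_W/dH-1\|_\infty\le n^{-1/4}.
\]
Let $R_n=\inf_{\hat\tau}\sup_{P\in\mathcal P_n(\epsilon,\delta)}\|\hat\tau-\tau\|_2$. The infimum includes estimators that know $F$. In the next two theorems, constants may depend on these fixed objects.

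\begin{theorem}
Let $F$ be nondegenerate of order $k$. Suppose that $\epsilon,\delta\to0$ and
\[
\sqrt n\,\delta\beta^{k+1}\to0,\qquad\sqrt n\,\delta\epsilon^k\to\infty.
\]
Then
\[
nR_n^2\to V_k,
\]
where $V_k$ is evaluated at $(H,\hat g,\hat\mu_0,\hat\mu_1)$. IWS attains this constant, without using $F$, if its dictionary grows sufficiently slowly along an orthonormal basis of bounded functions of $Z$. For $r=1$, the two rate conditions are equivalent to $\delta\epsilon^{k+1}\ll n^{-1/2}\ll\delta\epsilon^k$.
\end{theorem}

\begin{theorem}
Let $n^{-1/2}\le\delta\le1/4$, $0<\epsilon\le c$ and $n\ge C$.
\begin{itemize}
\item[1.] Let $r=1$, let $Z$ take $K$ values, and let $F$ be nondegenerate of order $k=K-1$. Suppose that no function $h$ satisfies $\E[h(Z)F(Z,\gamma)]=1$ for all $\gamma$. Then
\[
R_n\asymp n^{-1/2}+\delta\epsilon^K.
\]
\item[2.] For any $r$ and any law of $Z$, suppose that $\E[F(Z,\gamma)]$ is not constant in $\gamma$. Then every estimator based only on $(W_i,D_i,Y_i)_{i\le n}$ has worst-case root mean squared error at least $c(n^{-1/2}+\delta\epsilon)$ over $\mathcal P_n(\epsilon,\delta)$.
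\item[3.] The lower bound $c(n^{-1/2}+\delta\epsilon)$ holds for all estimators if the class is changed to allow any propensity score uniformly within $\epsilon$ of $F(z,\hat g(w))$.
\end{itemize}
\end{theorem}
(Proofs in Appendix)

\begin{remark}
Take $r=1$ and $\epsilon=\delta=n^{-a}$, with $1/(2k+4)<a<1/(2k+2)$ and $k\ge1$. The minimax error is asymptotic to $\sqrt{V_k/n}$. An oracle that selects the covariates perfectly and then drops the instruments has worst-case error of order at least $n^{-2a}$. This is larger by a power of $n$.
\end{remark}

\subsection{Covariate Selection and ATE Estimation}
\noindent Now suppose that we do not know which coordinates of $X=(Z,W)$ form $W$. Divide the data into three equal folds.
\begin{itemize}
\item[1.] Fit $\Pp(D=1\mid X)$ on the first fold. Run the two unpenalized weighted regressions of PACS on the second. Assign a coordinate to $W$ if either of its coefficients exceeds $1/\log n$ in absolute value, and to $Z$ otherwise.
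\item[2.] Fit $\Pp(D=1\mid W)$ and $\mu_d$ on the first fold. Obtain $\hat g$ by rescaling the fitted propensity score to have infimum $0$ and supremum $1$. Compute $\tilde\nu$ on the second fold.
\item[3.] Compute IWS on the third fold with $\epsilon=n^{-1/(2k+2)}$. Rotate the folds and average the three results to get $\hat\tau$.
\end{itemize}

\begin{corollary}
Fix a law satisfying Assumptions 1 and 2 and Condition 1, with $r=1$, $\partial_\gamma F\ge c$, and a doubling law for $g(W)$ on $[0,1]$. Let $X$ be bounded with nonsingular covariance. Suppose that each coordinate of $W$ has a nonzero coefficient in the population regression of $Y^0$ or of $Y^1$ on $X$. Suppose also that:
\begin{itemize}
\item[(i)] the fit of $\Pp(D=1\mid X)$ is bounded away from $0$ and $1$ and has $L_1$ error $o_p(1/\log n)$;
\item[(ii)] the fit of $\Pp(D=1\mid W)$ has uniform error $o_p(n^{-1/(2k+2)})$;
\item[(iii)] the outcome fits are consistent in $L_2$.
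\end{itemize}
Then the selection is correct with probability tending to one, and $\sqrt n(\hat\tau-\tau)\to_d\mathcal N(0,V_k^\phi)$.
\end{corollary}

\begin{remark}
A universally consistent learner satisfies (iii), so no outcome model is needed. If $W$ has a density bounded below on $[0,1]^{p_0}$ and its propensity score is $s$-H\"older, local polynomial regression has uniform error $O_p((\log n/n)^{s/(2s+p_0)})$. Thus (ii) holds when $k>p_0/(2s)$, and with rich enough instruments every $s>0$ is covered. For comparison, without instruments, $\sqrt n$ estimation over H\"older classes requires the smoothness indices of the two regressions to sum to at least $p_0/2$ (Robins et al., 2009)\cite{Rob09}.
\end{remark}

\section{Examples}
\subsection{Choice of the Link}
\noindent Let $F(z,\gamma)=\expit(a(z)+\lambda\gamma)$, where $\lambda\ne0$ and $a$ is an unknown bounded function. For $u=F_d$ we have $\partial_\gamma u=\pm\lambda u(1-u)$. The derivatives of orders $0,\dots,k$ therefore span the functions $uP(u)$ with $\deg P\le k$. Those of orders $1,\dots,k$ span the subspace with $P(1)=0$.

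Consequently $F$ is nondegenerate of order $k$ exactly when $a(Z)$ has at least $k+1$ support points. The constraint on the weights becomes $\E[huP(u)]=P(1)$, so
\[
\kappa_{d,k}=\sum_{j=0}^kQ_j(1)^2,
\]
where the $Q_j$ are the orthonormal polynomials of the measure $\E[u\one\{u\in\cdot\}]$. Their zeros lie in $(0,1)$, so the bounds $V_k$ in Theorem 2 increase strictly. The additional hypothesis in part 1 of Theorem 3 also holds, because $\E[h(Z)F(Z,\gamma)]$ is analytic in $\gamma$ and tends to zero as $\lambda\gamma\to-\infty$.

Interactions are covered as well. Let $F=\expit(\gamma_1+(1+\gamma_2)z)$, where the scalar $Z$ has bounded infinite support. The derivatives are $z^{j_2}\expit^{(j_1+j_2)}(\gamma_1+(1+\gamma_2)z)$. By analyticity, a linear relation among them would give a polynomial relation between $z$ and $F$ on the whole line, which is impossible. The same holds for $1-F$. This link is therefore nondegenerate of every order.

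\subsection{Comparison of the Efficiency Bounds}
\noindent Table 1 evaluates the variance factors for the first example, at one value of the index, with equally likely instrument values. The column $\E[1/F]$ is the factor for ordinary adjustment on all covariates. The price of higher order is moderate for strong instruments and rises quickly as they weaken.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Values of $F(Z,\gamma)$ & $\E[1/F]$ & $\kappa_{1,0}$ & $\kappa_{1,1}$ & $\kappa_{1,2}$\\\hline
$0.1,\ 0.9$ & 5.56 & 2 & 3.13 & --\\\hline
$0.2,\ 0.8$ & 3.13 & 2 & 5.56 & --\\\hline
$0.1,\ 0.5,\ 0.9$ & 4.37 & 2 & 4.69 & 9.22\\\hline
$0.2,\ 0.5,\ 0.8$ & 2.75 & 2 & 8.33 & 42.11\\\hline
\end{tabular}

\medskip
Table 1. Variance factors. Orders $0,1,2$ need a common fitting rate faster than $n^{-1/4},n^{-1/6},n^{-1/8}$.
\end{center}

\section{Discussion}
\noindent Separating instruments from confounders remains useful, but the right use of the instruments depends on the quality of the fits. If $\delta\epsilon\ll n^{-1/2}$, they can be dropped. If $\delta\epsilon\gg n^{-1/2}$, they carry information about the remaining bias that the selected covariates cannot supply. Theorem 2 gives the exact variance cost of extracting it.

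Some questions remain open. First, we require a uniform error bound for the index and a correct index dimension. Second, for $r\ge2$ we do not know whether the second term of $\beta$ is necessary. Third, Theorem 2 does not cover the boundaries $\delta\epsilon^k\asymp n^{-1/2}$ between consecutive bounds. Finally, Corollary 1 concerns a fixed law and inherits a linear association condition from PACS. It does not give inference that is uniform over arbitrarily weak confounders.

\section{Appendix}
\noindent Let $b_\ell$ be the side of $I_\ell$, let $\gamma_\ell$ be its center, and put $\nu_\ell=\nu(I_\ell)$. Write $v(t)=(t^j)_{|j|\le k}$ and $\Lambda_b=\mathrm{diag}(b^{|j|})_{|j|\le k}$.

\begin{lemma}
Under the hypotheses of Theorem 1, there are at most $Cn$ strata. For some constant $\eta>0$ they satisfy
\begin{gather}
C_0\epsilon\le b_\ell\le C(\epsilon+n^{-\eta}),\qquad n\nu_\ell b_\ell^{2k+1}\ge c,\qquad n\nu_\ell b_\ell^{2k}\ge cn^\eta,\label{S1}\\
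\frac1n\sum_\ell b_\ell+\sum_\ell\nu_\ell b_\ell^{2k+2}\le C\beta^{2k+2}.\label{S2}
\end{gather}
\end{lemma}

\begin{proof}
Condition 2 gives a constant $m$ such that $\nu(I)\ge b^m$ for every dyadic cube of side $b\ge\epsilon$. Consider such a cube examined in Step 1. If $b\ge n^{-1/(2m)}$, then $\nu(I)\ge n^{-1/2}$, and (\ref{aux}) gives $\tilde\nu(I)\asymp\nu(I)$. Otherwise $b^{2k+1}\log n=o(1)$. In both cases, for large $n$,
\[
n\tilde\nu(I)b^{2k+1}\ge1\ \Rightarrow\ n\nu(I)b^{2k+1}\ge c,\qquad
n\tilde\nu(I)b^{2k+1}<1\ \Rightarrow\ n\nu(I)b^{2k+1}\le C.
\]
Every stratum satisfies both requirements of Step 1, so $b_\ell\ge C_0\epsilon$ and $n\nu_\ell b_\ell^{2k+1}\ge c$. With $\eta=1/(m+2k+1)$ it follows that
\[
n\nu_\ell b_\ell^{2k}\ge\max(c/b_\ell,\ nb_\ell^{m+2k})\ge cn^\eta.
\]
Some child of each stratum fails a requirement. By Condition 2, either $b_\ell<2C_0\epsilon$ or $n\nu_\ell b_\ell^{2k+1}\le C$. This gives the upper bound on $b_\ell$, and also
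\[
\nu_\ell b_\ell^{2k+2}\le C(\nu_\ell\epsilon^{2k+2}+b_\ell/n).
\]
Finally, $\sum b_\ell^r=1$ and $\sum b_\ell^{-(2k+1)}\le Cn$. The latter bounds the number of strata. H\"older's inequality gives $\sum b_\ell\le Cn^{(r-1)/(2k+r+1)}$, and (\ref{S2}) follows.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $N_\ell$ be the number of units in stratum $\ell$. By (\ref{S1}) and Chernoff's bound, $n\nu_\ell/2\le N_\ell\le2n\nu_\ell$ for all $\ell$, except with probability $Cn\exp(-cn^\eta)$. Condition on stratum labels with this property. The observations remain independent, and are identically distributed within each stratum. Write $\E_\ell$ and $\hat\E_\ell$ for population and sample means in stratum $\ell$. Fix an arm $d$, omit it from the subscripts, and put $U=\one\{D=d\}$.

\emph{A moment matrix.} In stratum $\ell$, set
\[
T=\frac{\hat g(W)-\gamma_\ell}{b_\ell},\qquad S=\frac{g(W)-\gamma_\ell}{b_\ell},\qquad M_\ell=\E_\ell[v(T)v(S)^\top].
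\]
A polynomial of degree at most $k$ whose coefficient vector has norm one has supremum norm at least $c$ and Lipschitz constant at most $C$ on $[-1/2,1/2]^r$. Its absolute value thus exceeds $c/2$ on some dyadic subcube a fixed number of generations down. For large $C_0$, the corresponding subcube of $I_\ell$ has side at least $\epsilon$. Condition 2 gives it conditional probability at least $c$. Therefore $\E_\ell[v(T)v(T)^\top]\succeq cI$, with $c$ independent of $C_0$. Since $\|S-T\|_\infty\le1/C_0$, a large enough $C_0$ ensures $\|M_\ell^{-1}\|\le C$.

\emph{The weights.} Assumptions 1 and 2 and Taylor's theorem give
\begin{equation}\label{taylor}
\E[U\phi^\top\mid W]=v(S)^\top\Lambda_{b_\ell}A(\gamma_\ell)+O(b_\ell^{k+1})
\end{equation}
uniformly in the stratum. Hence
\[
\E_\ell[v(T)U\phi^\top]=M_\ell\Lambda_{b_\ell}A(\gamma_\ell)+O(b_\ell^{k+1}),\qquad \E_\ell[v(T)]=M_\ell e_0.
\]
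Let $\zeta_\ell$ be the largest absolute value of $\hat\E_\ell-\E_\ell$ applied to an entry of $v(T)U\phi^\top$, $v(T)$ or $U\phi\phi^\top$. The constraint (\ref{balance}) reads $\hat\E_\ell[v(T)U\phi^\top]\theta=\hat\E_\ell[v(T)]$. Multiply it by $\Lambda_{b_\ell}^{-1}M_\ell^{-1}$, whose norm is at most $Cb_\ell^{-k}$. Step 2 then minimizes $\theta^\top\hat G\theta$ subject to $\hat A\theta=\hat e$, where
\[
\|\hat A-A(\gamma_\ell)\|+\|\hat e-e_0\|+\|\hat G-G(\gamma_\ell)\|\le C(b_\ell+b_\ell^{-k}\zeta_\ell).
\]
Let $\mathcal G$ be the event that $b_\ell^{-k}\zeta_\ell$ is below a small constant in all strata and both arms. It does not involve the outcomes. By Hoeffding's inequality and (\ref{S1}),
\[
\Pp(\mathcal G^c)\le Cn\exp(-cn^\eta),\qquad b_\ell^{-k}\|\zeta_\ell\|_4\le Cb_\ell^{-k}(n\nu_\ell)^{-1/2}\le Cb_\ell^{1/2}.
\]
By Condition 1, the solution $\hat G^{-1}\hat A^\top(\hat A\hat G^{-1}\hat A^\top)^{-1}\hat e$ is Lipschitz in a fixed neighborhood of $(A(\gamma_\ell),G(\gamma_\ell),e_0)$. All $b_\ell$ are small by (\ref{S1}). Thus on $\mathcal G$ the solutions are unique and bounded, and
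\begin{equation}\label{weights}
\big\|\one_{\mathcal G}\,|\hat\theta_\ell-\theta(\gamma_\ell)|\big\|_4\le Cb_\ell^{1/2}.
\end{equation}
The map $\gamma\mapsto\theta(\gamma)$ is also Lipschitz.

\emph{Decomposition.} Put $\Delta=\mu-\hat\mu$. The contribution of arm $d$ to (\ref{est}), apart from its sign, is the sample mean of
\[
\big[\mu+Uh(Z,g)(Y-\mu)\big]+U\big(\hat w-h(Z,g)\big)(Y-\mu)+(U\hat w-1)\Delta.
\]
The first term produces $\tau+\psi$ when the two arms are combined. Given all $(Z_i,W_i,D_i)$, the copies of the second term are independent and centered. By (\ref{weights}), the second moment of their mean on $\mathcal G$ is at most $Cn^{-1}\sum\nu_\ell b_\ell$. This is at most $C\beta/n$, by (\ref{S2}) and Jensen's inequality.

\emph{The bias term.} Let $\delta_\ell=(\E_\ell\Delta^4)^{1/4}$, so that $\sum\nu_\ell\delta_\ell^2\le\delta^2$. In stratum $\ell$, define
\[
\Delta_\ell=\Delta-\E_\ell[\Delta v(S)^\top]M_\ell^{-1}v(T).
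\]
Then $(\E_\ell\Delta_\ell^4)^{1/4}\le C\delta_\ell$ and $\E_\ell[\Delta_\ell v(S)]=0$. We have subtracted a polynomial in the fitted index to obtain orthogonality to polynomials in the true index. In particular $\E_\ell\Delta_\ell=0$, and (\ref{taylor}) gives $|\E_\ell[U\phi\Delta_\ell]|\le C\delta_\ell b_\ell^{k+1}$. By (\ref{balance}), the subtraction leaves the sample mean of the third term unchanged. Therefore
\begin{align*}
\hat\E_\ell[(U\hat w-1)\Delta]
={}&\hat\theta_\ell^\top\E_\ell[U\phi\Delta_\ell]
+(\hat\E_\ell-\E_\ell)\big[(U\phi^\top\theta(\gamma_\ell)-1)\Delta_\ell\big]\\
&+(\hat\theta_\ell-\theta(\gamma_\ell))^\top(\hat\E_\ell-\E_\ell)[U\phi\Delta_\ell].
\end{align*}
Multiply by $N_\ell/n$ and sum over $\ell$. On $\mathcal G$, the first sum is at most $C\sum\nu_\ell\delta_\ell b_\ell^{k+1}\le C\delta\beta^{k+1}$ in absolute value, by Cauchy--Schwarz and (\ref{S2}). The second sum has independent centered terms. Its $L_2$ norm is at most $C\delta n^{-1/2}\le C\delta\beta^{k+1}$.

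For the third sum, the fourth moment bound for a sample mean gives $\|(\hat\E_\ell-\E_\ell)[U\phi\Delta_\ell]\|_4\le C\delta_\ell(n\nu_\ell)^{-1/2}$. By (\ref{weights}) and H\"older's inequality, its $L_2$ norm on $\mathcal G$ is at most
\[
Cn^{-1/2}\sum_\ell(\nu_\ell b_\ell)^{1/2}\delta_\ell\le C\delta\Big(\frac1n\sum_\ell b_\ell\Big)^{1/2}\le C\delta\beta^{k+1}.
\]

\emph{Conclusion.} Let $\bar\psi$ be the sample mean of $\psi$. Truncation adds at most $|\bar\psi|\one\{|\bar\psi|>1\}\le\bar\psi^2$ to the remainder, which is $O(1/n)$ in $L_2$. The exceptional events also contribute $O(1/n)$, since $\hat\tau_k$ and $\psi$ are bounded. This proves the expansion.

Part 1 follows because $\beta^{k+1}\le C(\epsilon^{k+1}+n^{-1/2})$ when $r=1$. Normality follows from the central limit theorem. Finally, (\ref{weights}) shows that the summands in (\ref{est}) differ from $\tau+\psi(O_i)$ by $O_p(\delta+\beta^{1/2})$ in empirical $L_2$ norm. This proves consistency of the variance estimator.
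\end{proof}

The lower bounds use the following form of the argument in \cite{RobRit}. Let $\xi$ be an auxiliary random variable. For each parameter $t$, specify a law $H_t$ for $W$ with $dH_t/dH\le2$, a propensity score $p(z,w,x)$, and Bernoulli outcome means $\mu_d^t(w,x)$. Substituting a function $x=x(w)$ gives a law $P_{t,x}$. Substituting $x=\xi$, independent of $(Z,W)$ and unobserved, gives an observed-data law $Q_t$. Put $\tau_t=\E[\mu_1^t(W,\xi)-\mu_0^t(W,\xi)]$ with $W\sim H_t$.

\begin{lemma}
For every estimator $\hat\tau$ with values in $[-1,1]$ and every $t$,
\[
\E_{Q_t}(\hat\tau-\tau_t)^2\le\sup_x\E_{P_{t,x}}\big(\hat\tau-\tau(P_{t,x})\big)^2.
\]
\end{lemma}

\begin{proof}
Partition the space of $W$ into $N$ cells of $H$-probability $1/N$. Let $x$ take independent copies of $\xi$ as its values on the cells. Then $\tau(P_{t,x})$ has mean $\tau_t$ and variance at most $2/N$. The $n$ observations fall in distinct cells with probability at least $1-n^2/N$. On that event, their law averaged over $x$ agrees with $Q_t^{\otimes n}$. Average the risk over $x$ and let $N\to\infty$.
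\end{proof}

Truncating an estimator to $[-1,1]$ cannot increase its risk. Hence lower bounds for estimating $\tau_t$ under $Q_t$ apply to every class that contains all the $P_{t,x}$.

\begin{proof}[Proof of Theorem 2]
\emph{Upper bound.} Let $\phi$ consist of the first $L$ elements of the basis. The matrix $A_dG_d^{-1}A_d^\top$ is the Gram matrix of the projections of the entries of $f_d/F_d$ on $\phi$, for the inner product weighted by $F_d$. As $\gamma$ varies, these entries form a compact subset of $L_2$, and the weighted norms are uniformly equivalent. Hence $A_dG_d^{-1}A_d^\top\to B_d$ uniformly as $L$ increases. For large $L$, Condition 1 therefore holds, and $V_k^\phi\to V_k$.

Fix such an $L$ and take $\tilde\nu$ to be the law of $\hat g(W)$ under $H$. The hypotheses of Theorem 1 hold uniformly over $\mathcal P_n(\epsilon,\delta)$, and $V_k^\phi$ converges uniformly to its reference value. So $n$ times the worst-case mean squared error of IWS tends to that value. Letting $L$ increase sufficiently slowly gives the upper bound.

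\emph{Lower bound.} Let $\xi$ be uniform on $[0,1]^r$, and define
\[
g(w,x)=\hat g(w)+\epsilon(x-\hat g(w)),\qquad
\rho(w,x)=\Lambda_\epsilon^{-1}\Big(\E_\xi\big[v(\xi-\hat g)v(\xi-\hat g)^\top\big]\Big)^{-1}v(x-\hat g),
\]
where $\hat g=\hat g(w)$. The index $g$ stays in $[0,1]^r$ and within $\epsilon$ of $\hat g$. The moment matrix is uniformly invertible, so $|\rho|\le C\epsilon^{-k}$. Taylor's theorem gives
\begin{equation}\label{dual}
\E_\xi[\rho]=e_0,\qquad\E_\xi\big[\rho\,F_d(z,g(w,\xi))\big]=f_d(z,\hat g)+O(\epsilon).
\end{equation}
Put $\sigma_d^2=\hat\mu_d(1-\hat\mu_d)$ and $q_d=B_d(\hat g)^{-1}e_0$. Let $s(w)$ be $\hat\mu_1-\hat\mu_0$ centered under $H$. For $|t|\le t_0$, take the propensity score $F(z,g(w,x))$ and
\[
dH_t=\Big(1+\frac{ts}{\sqrt n}\Big)dH,\qquad
\mu_d^t=\hat\mu_d+(2d-1)\frac t{\sqrt n}\,\sigma_d^2\,q_d^\top\rho.
\]
The outcome perturbation is $O(t_0n^{-1/2}\epsilon^{-k})=o(\delta)$. Thus all $P_{t,x}$ lie in $\mathcal P_n(\epsilon,\delta)$ for large $n$.

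Under $Q_t$, the law of $(Z,D)$ given $W$ does not depend on $t$, and $Q_t(D=d\mid z,w)=F_d(z,\hat g)+O(\epsilon)$. By (\ref{dual}),
\[
Q_t(Y=1\mid z,w,D=d)=\hat\mu_d+(2d-1)\frac t{\sqrt n}\,\sigma_d^2\Big(\frac{q_d^\top f_d(z,\hat g)}{F_d(z,\hat g)}+O(\epsilon)\Big),
\]
where the $O(\epsilon)$ term does not depend on $t$. The Fisher information of the whole sample is therefore
\[
\E_H[s^2]+\sum_d\E_H[\sigma_d^2\,q_d^\top B_dq_d]+o(1)=V_k+o(1).
\]
The first identity in (\ref{dual}) gives
\[
\sqrt n\,\frac{d\tau_t}{dt}=\E_H[s^2]+\sum_d\E_H[\sigma_d^2\,q_d^\top e_0]+o(1)=V_k+o(1).
\]
Both statements are uniform in $|t|\le t_0$.

The van Trees inequality (Gill and Levit, 1995)\cite{GL} bounds the Bayes mean squared error from below by the square of the average derivative of the target, divided by the sum of the average sample information and the prior information. Use the prior density $t_0^{-1}\cos^2(\pi t/(2t_0))$ on $[-t_0,t_0]$, whose information is $\pi^2/t_0^2$. With Lemma 2 this gives
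\[
\liminf_n nR_n^2\ge\frac{V_k^2}{V_k+\pi^2/t_0^2}.
\]
Let $t_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
In all three parts, the lower bound $cn^{-1/2}$ follows from the two-point comparison of $\mu_1=\hat\mu_1\pm cn^{-1/2}$ at $g=\hat g$. For the other terms we take $t=\pm1$, $H_t=H$ and $\mu_0^t=\hat\mu_0$, and arrange that $Q_1=Q_{-1}$ on the observed variables. Lemma 2 then gives the lower bound $|\tau_1-\tau_{-1}|/2$.

\emph{Part 1.} The upper bound is Theorem 1 with the dictionary of indicators. For the lower bound, let $h(\cdot,\gamma)$ be the unique solution of the $K$ equations $\E[h\,\partial_\gamma^jF]=\one\{j=0\}$, $0\le j<K$. Put $\chi(\gamma)=\E[h\,\partial_\gamma^KF]/K!$. If $\chi$ vanished identically, differentiating the equations would give $\E[(\partial_\gamma h)\,\partial_\gamma^jF]=0$ for all $j<K$. Then $h$ would not depend on $\gamma$, contrary to the hypothesis. Since $\chi$ is continuous and $\hat g(W)$ has full support, $\E_H|\chi(\hat g)|>0$.

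Define $\xi$, $g(w,x)$ and $\rho$ as in the preceding proof, now with monomials up to degree $K$. Uniform continuity of $\partial_\gamma^KF$ gives
\[
\tilde f(z,w):=\E_\xi[\rho F(z,g(w,\xi))]=\big(\partial_\gamma^jF(z,\hat g)/j!\big)_{0\le j\le K}+o(1)
\]
uniformly as $\epsilon\to0$. By nondegeneracy, for small $\epsilon$ there is a bounded vector $q(w)=(q_0,\dots,q_K)$ with $q_K=1$ and $q^\top\tilde f(z,w)=0$ at all $K$ values of $z$. Multiplying by $h(z,\hat g)$ and averaging over $Z$ shows that $q_0=-\chi(\hat g)+o(1)$. Set
\[
\mu_1^t=\hat\mu_1+tc\,\delta\epsilon^K\,\mathrm{sign}(q_0)\,q^\top\rho.
\]
For small $c$ this is within $\delta$ of $\hat\mu_1$. The identity $q^\top\tilde f=0$ gives $Q_1=Q_{-1}$. On the other hand, $\tau_1-\tau_{-1}=2c\,\delta\epsilon^K\E_H|q_0|$, which has order $\delta\epsilon^K$.

\emph{Part 2.} Write $\bar F(\gamma)=\E[F(Z,\gamma)]$. Choose a coordinate vector $e$ along which the derivative of $\bar F$ is not identically zero. Let $\xi$ be uniform on $\{0,1\}$, and put $g(w,x)=(1-\epsilon)\hat g(w)+\epsilon xe$ and $a(w,x)=\bar F(g(w,x))$. By continuity of the derivative and full support of $\hat g(W)$, the function $\omega(w)=1/a(w,1)-1/a(w,0)$ satisfies $\E_H|\omega|\ge c\epsilon$. Set
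\begin{equation}\label{two}
\mu_1^t(w,x)=\hat\mu_1(w)+tc\,\delta\,\mathrm{sign}(\omega(w))\,\frac{2x-1}{a(w,x)}.
\end{equation}
Then $\E_\xi[a\mu_1^t]$ does not depend on $t$, so neither does the law of $(W,D,Y)$ under $Q_t$. However, $\tau_1-\tau_{-1}=c\,\delta\,\E_H|\omega|$, which is at least a constant multiple of $\delta\epsilon$.

\emph{Part 3.} Use (\ref{two}) with $a(w,x)=1+c\epsilon x$ and the propensity score $F(z,\hat g(w))a(w,x)$. Now the law of $(Z,W,D,Y)$ under $Q_t$ does not depend on $t$, and the targets again differ by order $\delta\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary 1]
As observed in \cite{ZJ}, with the true inverse propensity weights the population normal equations are those of the regression of $Y^d$ on $(1,X)$. By (i) and boundedness, the fitted equations differ from these by $o_p(1/\log n)$, and so do their solutions. The population coefficients of $Z$ are zero by Assumption 1. Thresholding therefore recovers $W$ with probability tending to one, and it suffices to analyze the procedure that uses the true $W$.

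Reparametrize the index by $\gamma\mapsto(\bar F(\gamma)-\bar F(0))/(\bar F(1)-\bar F(0))$. This is a $C^{k+1}$ diffeomorphism of $[0,1]$. It preserves Assumption 2, the doubling property and the span of the derivatives of orders $1,\dots,k$. Hence it preserves Condition 1 and $\psi$.

By (ii), the rescaled fit is within $\epsilon/4$ of the new index with probability tending to one. Condition 2 then follows from Remark 2, and (\ref{aux}) holds with probability tending to one. Boundedness and (iii) allow $\delta=o_p(1)$ in (\ref{pilot}). Apply Theorem 1 to each fold, conditionally on the other two. Since $\beta^{k+1}=O(n^{-1/2})$, each remainder is $o_p(n^{-1/2})$. Averaging gives $\hat\tau-\tau=n^{-1}\sum_i\psi(O_i)+o_p(n^{-1/2})$.
\end{proof}

\end{document}
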